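# Multi-Scale Token Search with Near-Optimal Query Complexity for Imbalanced Black-Box Discrete Prompt Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box prompt learning adapts a large language model (LLM) through queries alone, so the number of queries is its main cost. For imbalanced data, the mDP-DPG method minimizes a pairwise AUC loss and is stated to reach an $\epsilon$-stationary prompt distribution in $\tilde O(\epsilon^{-3})$ queries. This guarantee needs a bounded loss and a bounded policy gradient variance, and it hides the dependence on the prompt length $n$ and the vocabulary size $W$. We propose ***multi-scale paired token search*** (MPTS), which needs neither assumption. With $M\le\infty$ examples, initial gap $\Delta$, and data variance $\sigma^2$ for a single-token change, it meets the same stationarity criterion with

$$O\left(\frac{nW\Delta}{\epsilon}\left(1+\min\left\{M,\ \frac{\sigma\sqrt M}{\epsilon},\ \frac{\sigma^2\sqrt n}{\epsilon^2}\right\}\right)\right)$$

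expected queries. For small $\epsilon$ and prompts of at least polylogarithmic length, we prove that every algorithm needs this many queries up to a polylogarithmic factor. The two bounds match in all six parameters simultaneously.

## 1 Introduction

Many LLMs are available only through an interface that returns predictions. A user can still adapt such a model by placing a learned sequence of tokens before each input. Diao et al. (2022) cast this task as optimization over a product of categorical distributions and solved it with policy gradients.

When one class is rare, a pairwise AUC loss is a natural objective. The mDP-DPG paper (Anonymous) combines this loss with a variance-reduced policy gradient and STORM momentum. Its Theorem 1 bounds the average norm of the gradient mapping by $\tilde O(T^{-1/3})$ after $T$ iterations.

That result leaves three issues open. First, its variance assumption is verified only when all token probabilities are bounded away from zero, which excludes every deterministic prompt. Second, the verified variance is so large that the bound grows at least as $n^{3/2}W^3$. Third, the bound gains nothing from a finite training set, and no lower bound shows what is achievable.

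We address these issues by keeping a single prompt and comparing it with random single-token edits on shared examples. This removes the variance of prompt sampling. The precision of each comparison is drawn at random, so expensive comparisons are rare.

Our contributions are as follows:

1. We propose MPTS and prove the bound in the abstract, with no logarithmic factors. It assumes only a finite initial gap and a finite variance of single-token loss differences.

2. For bounded losses, MPTS improves the mDP-DPG guarantee by at least a factor $W^2$, and the guarantee obtained from the coordinate method of Song et al. (2021) by a factor $n$. On a finite training set, its dependence on accuracy falls from $\epsilon^{-3}$ to $\epsilon^{-2}$ and then to $\epsilon^{-1}$.

3. We prove a matching lower bound in all of these regimes. It holds for randomized algorithms that reuse examples freely and return any prompt distribution.

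## 2 Related Works

**Black-Box Prompt Learning.** Our objective and stationarity measure are those of mDP-DPG, which builds on Diao et al. (2022). Pryzant et al. (2023) and Shi et al. (2024) select among candidate prompts by best-arm identification. We study stationarity over the full space of $W^n$ prompts.

**Variance Reduction.** SPIDER (Fang et al., 2018) and STORM (Cutkosky & Orabona, 2019) attain $\tilde O(\epsilon^{-3})$ complexity with smooth stochastic gradients. SPIDER also attains $O(M+\sqrt M\epsilon^{-2})$ for finite sums. Paczolay et al. (2026) obtain $O(\epsilon^{-3})$ for policy gradients without assumptions on importance weights. They still require a bounded second moment of the policy score, which fails near the boundary of the simplex.

**Noisy Local Search.** Prompt learning is an identical-interest game with one player per position, and it is classical that improving moves of size $\epsilon$ stop after $O(1/\epsilon)$ steps. The closest algorithm to ours is Nash-CA (Song et al., 2021). For losses in $[0,1]$, it makes every single-token improvement at most $\eta$ using $\tilde O(nW/\eta^3)$ samples. Nguyen et al. (2019) analyze noisy descent on graphs under convexity-type conditions. Our comparison rule adapts the random-walk tests of Feige et al. (1994) and Chandrasekaran & Karp (2014). The random choice of precision is a form of Levin's work investment strategy (Goldreich, 2014).

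**Lower Bounds.** Carmon et al. (2020) and Arjevani et al. (2023) use hidden chains to prove lower bounds in Euclidean space. Xia & Yuan (2026) multiply the length of such a chain by a zeroth-order cost per stage, in dimension polynomial in $1/\epsilon$. Our proof shares this outline, but it needs a multilinear objective and allows $n$ to be polylogarithmic. Babichenko & Rubinstein (2020) exclude spurious mixed equilibria in potential games through concentration and dominating directions, an idea we also use. The analysis of a single stage draws on the linear Gaussian arguments of Arias-Castro et al. (2013) and Duchi et al. (2015).

## 3 Methodology

Section 3.1 defines the objective and the query model. Section 3.2 describes how two prompts are compared, and Section 3.3 builds the search from these comparisons.

**Notations.** The vocabulary $\mathcal W$ has $W\ge2$ tokens, and a prompt is $x\in\mathcal W^n$. Replacing its $i$-th token by $a$ gives the *neighbor* $x^{i\to a}$. The set $\mathcal C$ is the product of $n$ probability simplices over $\mathcal W$. For $p\in\mathcal C$, the notation $X\sim p$ means that the tokens $X_i\sim p_i$ are independent. The point mass at $x$ is $p^x$. The norm $\|\cdot\|$ is Euclidean, and $\mu_\pm=\max\{\pm\mu,0\}$.

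### 3.1 Problem Statement

**Objective.** Let $h(x,S)\in\mathbb R$ be the LLM's score on example $S$ under prompt $x$. For a pair $\xi=(S^+,S^-)$ of independent positive and negative examples, set

$$\ell(x,\xi)=\big(1-h(x,S^+)+h(x,S^-)\big)^2,\qquad F(x)=\mathbb E_\xi\,\ell(x,\xi),\qquad \mathcal L(p)=\sum_xF(x)\prod_i p_{i,x_i}.$$

Then $\nabla_{i,a}\mathcal L(p)=\mathbb E_{X\sim p}F(X^{i\to a})$. As in mDP-DPG, stationarity is measured by the gradient mapping

$$G(p,\gamma)=\gamma^{-1}\big(p-\mathrm{proj}_{\mathcal C}(p-\gamma\nabla\mathcal L(p))\big).$$

**Query Model.** One query returns one score. An algorithm sees examples only through their scores, and it may reuse them. If $M<\infty$, each class is uniform on its part of a training set of $M$ indexed examples, so $M$ queries determine $F(x)$ exactly. If $M=\infty$, the algorithm can draw fresh examples from either class.

### 3.2 Remove Prompt Sampling Variance with Paired Comparisons

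Fix $\tau>0$ and let $J=1+\lfloor\log_4n\rfloor$, so that $n<4^J\le4n$. For $1\le j\le J$, define

$$\tau_j=2^{-j}\tau,\qquad B_j=\min\{M,\,1+\lfloor8\sigma^2/\tau_j^2\rfloor\},\qquad H_j=1+\lceil\log_4W\rceil+J-j,$$

where $\sigma$ is given by Assumption 2 below. The routine $\mathrm{Compare}(x,y,j)$ decides whether $y$ should replace $x$.

If $B_j=M$, it computes both risks exactly and accepts when $F(y)<F(x)$. Otherwise it starts a counter at $1$ and takes repeated votes. Each vote averages $\ell(x,\xi)-\ell(y,\xi)$ over $B_j$ newly drawn independent pairs. The counter rises by one if the average exceeds $2\tau_j$ and falls by one otherwise. The routine accepts when the counter reaches $H_j$ and rejects when it reaches $0$.

### 3.3 Control Data Variance with Random Precision

A large gradient mapping may come from one position with a large possible improvement, or from many positions with small ones. Algorithm 1 covers both cases by using precision $\tau_j$ with probability $2^{-j}$.

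---

**Algorithm 1** MPTS

**Input:** initial prompt $x_1$, parameters $\sigma,\tau,T$.

For $t=1,\dots,T$:

1. Draw $(i,a)$ uniformly from $[n]\times\mathcal W$ and set $y=x_t^{i\to a}$.
2. Draw level $j\in[J]$ with probability $2^{-j}$. With the remaining probability, draw no level.
3. If a level was drawn and $\mathrm{Compare}(x_t,y,j)$ accepts, set $x_{t+1}=y$. Otherwise set $x_{t+1}=x_t$.

**Output:** $p^{x_t}$ for a uniformly random $t\in[T]$.

---

## 4 Convergence Analysis

We first state the assumptions and two lemmas, followed by the upper and lower bounds.

**Assumption 1** (Initial gap). *$F(x_1)-\min_xF(x)\le\Delta$.*

**Assumption 2** (Variance of a single-token change). *For all neighbors $x,y$, $\mathrm{Var}_\xi[\ell(x,\xi)-\ell(y,\xi)]\le\sigma^2$.*

**Remark 1.** The bounded-loss assumption of mDP-DPG, $\ell\le C$, implies both assumptions with $\Delta=\sigma=C$. Its assumption on the policy gradient variance is not needed.

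**Lemma 1** (Gradient mapping at a prompt, proof in Appendix A.1). *Let $g_i(x)=F(x)-\min_aF(x^{i\to a})$. Then $\|G(p^x,\gamma)\|\le\|g(x)\|$ for every $\gamma>0$.*

**Lemma 2** (One comparison, proof in Appendix A.2). *Let $x,y$ be neighbors, let $\mu=F(x)-F(y)$, and let $\pi$ be the probability that $\mathrm{Compare}(x,y,j)$ accepts. Then:*

1. *$\pi\ge6/7$ whenever $\mu\ge3\tau_j$;*
2. *$\mu_-\pi\le\tau_j16^{1-H_j}$;*
3. *the expected number of queries is at most $4B_j\,(3+4^{H_j}\mu_+\pi/\tau_j)$.*

### 4.1 Convergence Results

Define

$$\mathcal Q=\frac{nW\Delta}{\epsilon}\left(1+\min\left\{M,\ \frac{\sigma\sqrt M}{\epsilon},\ \frac{\sigma^2\sqrt n}{\epsilon^2}\right\}\right),$$

where only the last entry of the minimum is kept if $M=\infty$.

**Theorem 1** (Convergence rate of MPTS, proof in Appendix A.3). *Under Assumptions 1 and 2, for every $\gamma>0$,*

$$\frac1T\sum_{t=1}^T\mathbb E\|G(p^{x_t},\gamma)\|\le\frac{7nW\Delta}{T}+11\tau.$$

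*For $0<\epsilon\le\Delta$, the choice $\tau=\epsilon/22$ and $T=\lceil14nW\Delta/\epsilon\rceil$ makes this at most $\epsilon$ and uses $O(\mathcal Q)$ queries in expectation. The implied constant is absolute.*

**Remark 2.** Table 1 compares the guarantees when only $0\le\ell\le1$ is known. The mDP-DPG bound is at least $\bar\sigma T^{-1/3}$, where $\bar\sigma^2$ bounds the variance of its estimator, and the value proved in its Appendix B.3 exceeds $nW^2$. For Nash-CA, we take $\eta=\epsilon/\sqrt n$ and apply Lemma 1.

Table 1: Guaranteed number of queries for $\mathbb E\|G\|\le\epsilon$.

| Method | Queries |
|---|---|
| mDP-DPG, with a probability floor | no better than order $n^{3/2}W^3\epsilon^{-3}$ |
| Nash-CA | $\tilde O(n^{5/2}W\epsilon^{-3})$ |
| MPTS | $O\big(nW\min\{M\epsilon^{-1},\ \sqrt M\epsilon^{-2},\ \sqrt n\,\epsilon^{-3}\}\big)$ |

**Remark 3.** The proof does not use the square form of the loss, so it also applies to the zero-one AUC loss. For $\ell\le C$, it also covers a probability floor $p_{i,a}\ge\nu$ with $\nu\le1/(2W)$. Before each loss evaluation, replace every token independently with probability $W\nu$ by a uniform token, and run MPTS with $M=\infty$ and $\Delta=\sigma=C$. The proof of Lemma 1 then applies at $\nu\mathbf 1+(1-W\nu)p^x$, with an extra factor $(1-W\nu)^{-1}\le2$.

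### 4.2 Optimality Results

**Theorem 2** (Matching lower bound, proof in Appendix B). *Let $\Lambda=\lceil\log_2(nW(\Delta+\sigma)/\epsilon)\rceil$, and suppose that*

$$n\ge10^6\Lambda^2,\qquad 0<\epsilon\le\frac{\Delta}{2000\sqrt{n\Lambda}},\qquad 0<\gamma\le\frac1{\Delta\sqrt{nW}}.$$

*Fix $M\le\infty$ and, if $M$ is finite, any nonzero class sizes. Suppose a randomized algorithm returns $\hat p\in\mathcal C$ with $\mathbb E\|G(\hat p,\gamma)\|\le\epsilon$ on every instance satisfying Assumptions 1 and 2. Then on some such instance it makes $\Omega(\mathcal Q/\Lambda^{7/2})$ queries in expectation.*

**Remark 4.** The range of $\gamma$ contains the range $\gamma\le1/(2\sqrt{2nW}\,C)$ used by mDP-DPG whenever $C\ge\Delta$. Some condition relating $n$ to $\epsilon$ is necessary, since $MW^n$ queries solve the problem exactly. We have not optimized the constants.

## 5 Conclusion

We have determined the query complexity of stationarity in AUC-based discrete prompt learning up to logarithmic factors, in the range of Theorem 2. The $\epsilon^{-3}$ rate is unavoidable on an infinite population. With $M$ examples, it gives way to $\epsilon^{-2}$ below $\epsilon\approx\sigma\sqrt{n/M}$ and to $\epsilon^{-1}$ below $\epsilon\approx\sigma/\sqrt M$.

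Optimality here refers to the parameters $\Delta$ and $\sigma$. Our hard instances have bounded losses, but their range can be much larger than $\sigma$. Whether the factor $n^{3/2}$ can be reduced when the whole range is $O(\sigma)$ remains open. This work is theoretical, and we have not tested MPTS on LLMs.

## References

- Anonymous. Dual variance reduction with momentum for imbalanced black-box discrete prompt learning. Manuscript.
- Arias-Castro, Candès, Davenport (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Babichenko, Rubinstein (2020). Communication complexity of Nash equilibrium in potential games. arXiv:2011.06660.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
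- Chandrasekaran, Karp (2014). Finding a most biased coin with fewest flips. *COLT*.
- Cutkosky, Orabona (2019). Momentum-based variance reduction in non-convex SGD. *NeurIPS*.
- Diao et al. (2022). Black-box prompt learning for pre-trained language models. arXiv:2201.08531.
- Duchi, Jordan, Wainwright, Wibisono (2015). Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inf. Theory*.
- Fang, Li, Lin, Zhang (2018). SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- Feige, Raghavan, Peleg, Upfal (1994). Computing with noisy information. *SIAM J. Comput.*
- Goldreich (2014). On multiple input problems in property testing. *RANDOM*.
- McSherry, Talwar (2007). Mechanism design via differential privacy. *FOCS*.
- Nguyen, Shameli, Abbasi-Yadkori, Rao, Kveton (2019). Sample efficient graph-based optimization with noisy observations. *AISTATS*.
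- Paczolay, Papini, Metelli, Harmati, Restelli (2026). Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165.
- Pryzant et al. (2023). Automatic prompt optimization with "gradient descent" and beam search. arXiv:2305.03495.
- Shi et al. (2024). Efficient prompt optimization through the lens of best arm identification. arXiv:2402.09723.
- Song, Mei, Bai (2021). When can we learn general-sum Markov games with a large number of players sample-efficiently? arXiv:2110.04184.
- Xia, Yuan (2026). On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

# Appendix

Write $G=G(p,\gamma)$. The optimality condition for the projection is

$$\langle\nabla\mathcal L(p)-G,\ p'-p+\gamma G\rangle\ge0\qquad\text{for all }p'\in\mathcal C.\tag{1}$$

It also holds for each position separately. Each block $G_i$ sums to zero.

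## A Proofs for Section 4.1

### A.1 Proof of Lemma 1

At $p=p^x$ we have $G_{i,a}\le0$ for $a\ne x_i$. Taking $p'=p$ in (1) gives

$$\|G_i\|^2\le\langle\nabla_i\mathcal L,G_i\rangle=\sum_{a\ne x_i}|G_{i,a}|\big(F(x)-F(x^{i\to a})\big)\le g_i(x)\,G_{i,x_i}\le g_i(x)\|G_i\|.$$

Hence $\|G_i\|\le g_i(x)$ for every $i$. $\square$

### A.2 Proof of Lemma 2

An exact comparison uses $2M=2B_j$ queries and satisfies all three claims. Otherwise, write $H=H_j\ge2$ and let $\alpha$ be the probability of an upward vote. The batch average has variance at most $\tau_j^2/8$. Chebyshev's inequality gives

$$\alpha\ge\frac78\ \text{ if }\mu\ge3\tau_j,\qquad \alpha\le\frac{\tau_j^2}{8(2\tau_j-\mu)^2}\ \text{ if }\mu<2\tau_j.\tag{2}$$

The case $\alpha=0$ is trivial. For $r=(1-\alpha)/\alpha$, the gambler's ruin formula is $\pi=1/\sum_{i=0}^{H-1}r^i$.

*Claim 1.* Here $r\le1/7$, so $\pi\ge1-r\ge6/7$.

*Claim 2.* If $\mu<0$, then (2) gives $\alpha\le1/32$ and $\alpha\le\tau_j/(64|\mu|)$. Since $\pi\le r^{1-H}\le(2\alpha)^{H-1}$, we obtain $|\mu|\pi\le(\tau_j/32)16^{2-H}\le\tau_j16^{1-H}$.

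*Claim 3.* Let $L$ be the expected number of votes. Wald's identity gives $(2\alpha-1)L=H\pi-1$. If $\alpha\le1/3$, then $L\le3$.

If $\alpha>1/3$, then $\mu>\tau_j$ by (2), and $\pi\ge2^{-H}$ because $r<2$. Using $H\pi-1=\pi\sum_{i<H}(1-r^i)$ and $1-r=(2\alpha-1)/\alpha$, we find

$$L=\frac\pi\alpha\sum_{i=1}^{H-1}\sum_{l=0}^{i-1}r^l\le3(H-1)\le2^H\le4^H\pi\mu/\tau_j.$$

The formula also holds at $\alpha=1/2$, where $L=H-1$. Each vote uses $4B_j$ queries. $\square$

### A.3 Proof of Theorem 1

Let $U_t^\pm=\mathbb E[(F(x_t)-F(x_{t+1}))_\pm\mid x_t]$.

**Harmful moves.** Since $16^{H_j-1}\ge W^216^{J-j}$, Lemma 2 gives

$$U_t^-\le\frac{\tau}{W^2}\sum_{j=1}^J4^{-j}16^{j-J}\le\frac43\cdot\frac{\tau}{W^24^J}\le\frac\tau{nW}.$$

Telescoping $F$ yields

$$\sum_{t=1}^T\mathbb E\,U_t^+\le\Delta+\frac{T\tau}{nW}.\tag{3}$$

**Useful moves.** Write $g=g(x_t)$ and $\tilde g_i=g_i\mathbf 1\{g_i\ge3\tau_J\}$. Then $\|g-\tilde g\|\le3\tau_J\sqrt n\le3\tau$.

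If $\tilde g_i>0$, let $j$ be the smallest level with $3\tau_j\le g_i$. Either $j=1$ or $6\tau_j>g_i$, so $2^{-j}\ge\frac16\min\{3,g_i/\tau\}$. A best edit at position $i$ is proposed with probability $1/(nW)$, and at level $j$ it is accepted with probability at least $6/7$. Therefore

$$7nW\,U_t^+\ge\sum_i\tilde g_i\min\{3,\tilde g_i/\tau\}\ge\|\tilde g\|\min\{3,\|\tilde g\|/\tau\}\ge\|\tilde g\|-\tau\ge\|g\|-4\tau.$$

The second inequality holds because $\min\{3,s/\tau\}/s$ is nonincreasing in $s$. Summing over $t$ and applying (3) and Lemma 1 proves the rate.

**Queries.** Let $\bar B=\sum_j2^{-j}B_j$. Since $4^{H_j}\le16W4^{J-j}\le64nW4^{-j}$, we have $4B_j4^{H_j}/\tau_j\le256nW\bar B/\tau$. By Lemma 2, iteration $t$ has conditional expected cost at most $12\bar B+256nW\bar B\,U_t^+/\tau$. By (3), the total is at most

$$268\,\bar B\,(T+nW\Delta/\tau)=O(\bar B\,nW\Delta/\epsilon).$$

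With $\beta=\sqrt8\,\sigma/\tau$, we have $\bar B\le1+\sum_{j=1}^J\min\{M2^{-j},\beta^22^j\}$. The sum is at most $M$, and it is at most $2^{J+1}\beta^2\le4\beta^2\sqrt n$. It also splits into two geometric series whose terms are at most $\beta\sqrt M$, so it is at most $4\beta\sqrt M$. The total is thus $O(\mathcal Q)$. $\square$

## B Proofs for Section 4.2

The hard instance is a binary counter in which every increment requires a hidden key. We show that a stationary distribution must reach the end of the counter, and that each key is expensive to find.

### B.1 The Hard Instance

**Parameters.** Fix an integer $m$ between $m_0=1000\Lambda$ and $m_1=\lfloor n/(256\Lambda)\rfloor$. Set

$$\delta=\frac{300\epsilon}{\sqrt m},\qquad R=7m\Lambda,\qquad b=\Big\lfloor\frac n{m\Lambda}\Big\rfloor,\qquad V=b(W-1),$$

$$N=\max\big\{1,\lfloor\min\{M/2,\sigma^2/\delta^2\}\rfloor\big\},\qquad \rho^2=\frac N{10^5\Lambda}.$$

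Let $K=2^D$ be the largest power of two with $\delta RK\le\Delta$. We have $\delta R\le132\epsilon\sqrt{n\Lambda}$ and $\delta\ge\epsilon/\sqrt n$. The hypotheses therefore give $\Lambda\ge20$, $K\ge8$, $RK\le2^\Lambda$, $N\le4^\Lambda$, $V\ge256$ and $Dmb\le n$.

**Registers and keys.** Rename the tokens at each position so that $x_1$ consists of a *blank* token. Form $D$ disjoint *registers*, each made of $m$ *cells* of $b$ positions. Other positions are ignored. Let $u_j(x)$ be the set of pairs $(i,x_i)$ with $i$ in register $j$ and $x_i$ not blank. A *key* for a register is a set containing one of the $V$ possible pairs from each cell.

Take a complete binary tree with leaves $0,\dots,K-1$ from left to right. Each internal node $v$ at depth $j-1$ receives an independent uniform key $z_v$ for register $j$. Put

$$d_v(x)=|u_j(x)\,\triangle\, z_v|.$$

Let $z_v(i)$ be the token that the key assigns to position $i$, or blank if there is none. Position $i$ contributes $0$ to $d_v(x)$ if $x_i=z_v(i)$, and $1$ or $2$ otherwise.

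For $k<K-1$, let $v_k$ be the last node at which the path to leaf $k$ turns left, and let $j_k$ be its register. Every internal node equals $v_k$ for exactly one $k$. The path to leaf $k+1$ turns right at $v_k$.

**Gates.** Let $\chi$ equal $1$ on $[0,m/8]$, equal $0$ on $[m/4,\infty)$, and be linear in between. A prompt $x$ defines a random walk from the root that turns right at $v$ with probability $\chi(d_v(x))$. Let $P_k(x)$ be the probability that it ends at leaf $k$. A single-token change affects the gates at one depth only, each by at most $16/m$. Thus neighbors satisfy

$$\|P(x)-P(y)\|_1\le32/m.\tag{4}$$

**Losses.** Let $\omega(w)=\min\{1,2m/w\}$, with $\omega(0)=1$, and let $\varphi(u)=\omega(|u|)\mathbf 1_u$. Since $w\omega(w)$ is nondecreasing,

$$0\le w\big(\omega(w)-\omega(w+1)\big)\le\omega(w+1).\tag{5}$$

Hence $\|\varphi(u)\|_1\le2m$, and a single-token change moves $\varphi(u)$ by at most $2$ in the $\ell_1$ norm.

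Let $\theta=(\theta_k)_{k<K-1}$, where $\theta_k$ has one real entry for each possible pair of register $j_k$. Writing $u=u_{j_k}(x)$, define

$$I_k(x,\theta)=\min\{|u|,2m\}+\langle\varphi(u),\ \theta_k-2\cdot\mathbf 1_{z_{v_k}}\rangle,\qquad I_{K-1}=0,$$

$$\Psi_k(x,\theta)=-Rk+\sum_{v\text{ above leaf }k}\min\{d_v(x),m/2\}+I_k(x,\theta),$$

$$\Phi(x,\theta)=\sum_kP_k(x)\Psi_k(x,\theta)+\sum_j(|u_j(x)|-2m)_+.$$

We call the last sum the *penalty*.

Draw independent vectors $\theta^1,\dots,\theta^N$ with independent $\mathcal N(0,\rho^2)$ entries. Divide the larger class as evenly as possible into $N$ *types*. If $M=\infty$, use $N$ equally likely types of negatives. Each type has frequency at most $2/N$. A pair containing type $s$ is given the loss

$$\lambda_s(x)=\delta\big(\Phi(x,\theta^s)+RK+m\sqrt N\big)_+.$$

This is an AUC square loss. If the negatives carry the types, take $h=1$ on positives and $h=\sqrt{\lambda_s}$ on negatives. Otherwise take $h=0$ on negatives and $h=1-\sqrt{\lambda_s}$ on positives. Every query can be simulated with one evaluation of $\Phi(x,\theta^s)$ at a chosen $(x,s)$.

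Let $\bar\theta$ be the frequency-weighted mean of the $\theta^s$, and write $\Phi(x)=\Phi(x,\bar\theta)$. Call the instance *regular* if $\|\bar\theta\|_\infty\le1/48$ and $\|\theta^s\|_\infty\le\sqrt N/66$ for all $s$.

**Lemma 3.** *The instance is regular with probability at least $0.99$. A regular instance satisfies Assumptions 1 and 2, and $F-\delta\Phi$ is constant. Moreover, $\Psi_k(x,\bar\theta)$ decreases in $k$, and $|\Phi(x)-\Phi(y)|\le RK$ for neighbors.*

*Proof.* There are at most $2^{4\Lambda+1}$ Gaussian entries to control, and those of $\bar\theta$ have variance at most $2\rho^2/N$. Both thresholds exceed $4\sqrt\Lambda$ standard deviations. The failure probability is thus at most $2^{4\Lambda+2}e^{-8\Lambda}\le0.01$.

On a regular instance, $\Phi(x,\theta^s)\ge-RK-m\sqrt N$, so the positive part in $\lambda_s$ has no effect. Since $\Phi$ is affine in $\theta$, the difference $F-\delta\Phi$ is constant.

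Next, $|I_k(x,\bar\theta)|\le3m$. All values $\Psi_k(x,\bar\theta)+Rk$ therefore lie in one interval of length $Dm/2+6m\le R-1$. This proves monotonicity, and it shows that the first sum in $\Phi$ has range at most $RK-1$. The penalty is nonnegative, vanishes at $x_1$, and changes by at most $1$ between neighbors. The neighbor bound and Assumption 1 follow.

Finally, the coefficient of $\theta$ in $\Phi(x,\theta)$ is $\psi(x)=(P_k(x)\varphi(u_{j_k}(x)))_k$. By (4), neighbors satisfy $\|\psi(x)-\psi(y)\|_1\le2+2m\cdot32/m=66$. The variance in Assumption 2 is therefore at most $N\delta^2$. This is at most $\sigma^2$ if $N>1$, and the variance is zero if $N=1$. $\square$

### B.2 Stationary Distributions Reach the Last Leaf

**Lemma 4.** *On a regular instance, if $\|G(p,\gamma)\|\le8\epsilon$, then $X\sim p$ satisfies $P_{K-1}(X)=1$ with probability at least $0.99$.*

*Proof.* For a node $v$ with register $j$, put $\bar d_v=\mathbb E\,d_v(X)$ and

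$$A_v(x)=\sum_{i\text{ in register }j}\big(\Phi(x)-\Phi(x^{i\to z_v(i)})\big).$$

Call a change of $x_i\ne z_v(i)$ to $z_v(i)$ a *correction*. There are at most $d_v(x)$ corrections, and the decreases they individually cause in $d_v$ add up to $d_v(x)$.

*Step 1: a consequence of stationarity.* Let $p'$ agree with $p$ outside register $j$ and be the point mass at the key inside it. Then $\|p-p'\|^2\le2\bar d_v$ and $\langle\nabla\mathcal L(p),p-p'\rangle=\delta\,\mathbb EA_v(X)$.

By Lemma 3, the entries within one block of $\nabla\mathcal L$ differ by at most $\Delta$. Each $G_i$ sums to zero, so $\gamma\langle\nabla\mathcal L,G\rangle\le\gamma\Delta\sqrt{nW}\|G\|\le\|G\|$. Now (1) gives

$$\delta\,\mathbb EA_v(X)\le\|G\|\big(\sqrt{2\bar d_v}+1\big).\tag{6}$$

Let $\zeta=e^{-m/144}$. We claim that no node satisfies

$$\bar d_v\ge m/16\quad\text{and}\quad\Pr\big[A_v(X)\ge\tfrac7{24}d_v(X)\big]\ge1-D\zeta.\tag{7}$$

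Indeed, $A_v\ge-nRK$ and $d_v\le2n$ always hold, and $D\zeta n(RK+1)\le1$. So (7) implies $\mathbb EA_v\ge\frac7{24}\bar d_v-1\ge\bar d_v/4$. Then (6) gives $\|G\|\ge\delta\sqrt{\bar d_v}/8\ge\delta\sqrt m/32>8\epsilon$, a contradiction.

*Step 2: the effect of a correction.* Suppose the walk of $x$ reaches $v=v_k$ with probability one, and let $y$ be a correction of $x$ at $v$. Passing from $x$ to $y$ can only move probability from the left subtree of $v$ to the right subtree. The laws within the two subtrees do not change. Since $\Psi_l(y,\bar\theta)$ decreases in $l$, this movement does not increase the cost. Consequently,

$$\Phi(x)-\Phi(y)\ge\mathrm{drop}\big(\min\{d_v,m/2\}\big)+P_k(x)\,\mathrm{drop}(I_k)+\mathrm{drop}(\text{penalty}),\tag{8}$$

where $\mathrm{drop}(f)=f(x)-f(y)$ at $\theta=\bar\theta$. Write $u=u_{j_k}(x)$ and $w=|u|$. We use (8) in two cases.

(a) Suppose $d_v(x)\le m/2$. Then $w\le3m/2$. Before and after a correction, the penalty of this register is zero and $I_k=d_v-m+\langle\mathbf 1_u,\bar\theta_k\rangle$. Hence $\mathrm{drop}(I_k)\ge0$, and summing (8) gives $A_v(x)\ge d_v(x)$.

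(b) Suppose $P_k(x)=1$. The first drop in (8) is nonnegative. The sum of $I_k$ and this register's penalty is

$$w-2\omega(w)|u\cap z_v|+\langle\varphi(u),\bar\theta_k\rangle.$$

If $w<2m$, the first two terms equal $d_v-m$ before and after each correction, so their drops add up to $d_v(x)$. If $w\ge2m$, the drops of the first term add up to $w-m\ge(w+m)/3\ge d_v(x)/3$. The second term never increases under a correction; for an insertion this follows from (5). The third term changes by at most $1/24$ per correction. In either case, $A_v(x)\ge\frac7{24}d_v(x)$.

*Step 3: following the mean path.* The variable $d_v(X)/2$ is a sum of independent variables in $[0,1]$. Chernoff's bounds show that each conclusion below fails with probability at most $\zeta$:

- If $\bar d_v\le m/16$, then $d_v(X)\le m/8$.
- If $\bar d_v\le3m/8$, then $d_v(X)\le m/2$.
- If $\bar d_v>3m/8$, then $d_v(X)\ge m/4$.

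Consider the path that turns right exactly when $\bar d_v\le3m/8$. We show by induction that each gate on it forces the walk along this path, except with probability $\zeta$.

At a left turn, this is the third statement. At a right turn $v$, the induction hypothesis and the second statement put $X$ in case (a) with probability at least $1-D\zeta$. Since (7) is impossible, $\bar d_v<m/16$, and the first statement completes the induction.

If the path ends at leaf $k$, then $P_k(X)=1$ with probability at least $1-D\zeta\ge0.99$. If $k<K-1$, then $\bar d_{v_k}>3m/8$, and case (b) yields (7) at $v_k$. Hence $k=K-1$. $\square$

### B.3 The Cost of One Key

Set $q=\lfloor2^{-22}mV\rho^2\rfloor$ and $Q=(q+1)K/4$. Since $K\ge8$ and $q\le nWN$,

$$Q+1\le(q+1)(K-1)/2\le2^{4\Lambda}.\tag{9}$$

Consider an algorithm that makes at most $Q+1$ queries $(x,s)$, each answered by $\Phi(x,\theta^s)$. We do not condition on regularity in this subsection.

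A query *presents* key $k$ if $d_{v_k}(x)<m/2$, and it *visits* leaf $k$ if $P_k(x)>0$. Let $E_k(r)$ be the event that some query presents key $k$ and is preceded by at most $r$ visits to leaf $k$.

**Lemma 5.** *For every $k<K-1$, $\Pr[E_k(0)]\le(Q+1)8^{-m}$ and $\Pr[E_k(q)]\le1/8$.*

*Proof.* Condition on the algorithm's randomness, on all keys except $z=z_{v_k}$, and on all $\theta^s_l$ with $l\ne k$. Write $z_c$ for the pair of $z$ in cell $c$.

*Step 1: reduction to linear measurements.* Modify the oracle by replacing $d_{v_k}$ with $m/2$, both in the gate and in $\min\{d_{v_k},m/2\}$. The new leaf probabilities $P'$ do not depend on $z$. Up to a known quantity, each answer is now

$$P'_k(x)\,\big\langle\varphi(u_{j_k}(x)),\ \theta_k^s-2\cdot\mathbf 1_z\big\rangle.\tag{10}$$

The two oracles, and the two notions of a visit, agree on queries that do not present key $k$. So $E_k(r)$ is the same event in both runs. We work with the modified run.

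Say that a query *matches* cell $c$ if its content in that cell is exactly $\{z_c\}$. A presenting query matches more than $m/2$ cells. For a fixed query this has probability at most $2^mV^{-m/2}\le8^{-m}$. The queries up to and including the first visit do not depend on $z$, so a union bound proves the first claim.

*Step 2: from a presenting query to guesses.* Stop the run just before the $(q+1)$-st visit is answered, and list all queries chosen so far. Let $a_{l,c}$ indicate that query $l$ matches cell $c$, and let $a_l=\sum_ca_{l,c}$.

Take probabilities $w_l\propto2^{a_l}$, as in the exponential mechanism (McSherry & Talwar, 2007). Their entropy is at most $\log_2(Q+1)\le m/4$ bits. On $E_k(q)$, therefore,

$$\sum_lw_la_l=\log_2\sum_l2^{a_l}-\mathrm{entropy}(w)\ge m/4.$$

To guess $z_c$, choose $l$ with probability proportional to $2^{a_l-a_{l,c}}$ and read cell $c$ of that query. This rule uses only the transcript, the other cells of $z$, and fresh randomness. It chooses each $l$ with probability at least $w_l/2$. Hence

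$$\frac1m\sum_c\Pr[\text{guess }c\text{ is correct}]\ge\frac18\Pr[E_k(q)].\tag{11}$$

*Step 3: the guesses are rarely correct.* For each type $s$, apply Gram–Schmidt to the successive measurement vectors in (10). Each answered visit then either adds nothing or reveals $\langle o,\theta_k^s-2\cdot\mathbf 1_z\rangle$. Here $o$ is a unit vector determined by the past and orthogonal to the earlier vectors for that type. Given $z$ and the past, this observation has law $\mathcal N(-2\langle o,\mathbf 1_z\rangle,\rho^2)$.

Define the *load* of cell $c$ as the sum of $o_e^2$ over all these vectors $o$ and all pairs $e$ in the cell. The loads add up to at most $q$. Thus at most $m/256$ cells have load above $256q/m$.

Fix $c$ and condition on the other cells of $z$. Abort the run before any answer that would take the load of $c$ above $256q/m$. Let $\mathbb P_e$ be the law of this transcript when $z_c=e$. Let $\mathbb P_0$ be its law when $z_c$ is deleted from $z$ in (10). The chain rule for relative entropy gives

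$$\frac1V\sum_e\mathrm{KL}(\mathbb P_0\|\mathbb P_e)=\frac2{\rho^2V}\,\mathbb E_0[\text{load of }c]\le\frac{512q}{mV\rho^2}\le2^{-13}.$$

The events "the run is not aborted and the guess is $e$" are disjoint, so their average probability under $\mathbb P_0$ is at most $1/V$. By Pinsker's and Jensen's inequalities, a correct guess without an abort has probability at most $1/V+1/128$.

Averaging over $c$, the left side of (11) is at most $1/256+1/V+1/128\le1/64$. This proves the second claim. $\square$

### B.4 Proof of Theorem 2

Suppose the algorithm makes at most $Q/8$ expected queries on every admissible instance. Cut it off after $Q$ queries. If it has returned $\hat p$, make one more query at $X\sim\hat p$.

On a regular instance, Markov's inequality shows that with probability at least $3/4$ it finishes in time and $\|G(\hat p,\gamma)\|\le8\epsilon$. By Lemmas 3 and 4, it visits leaf $K-1$ with overall probability above $0.7$.

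Now suppose that it visits leaf $K-1$ and that no $E_k(0)$ occurs. Every visit to a leaf $k\ge1$ presents key $k-1$. By downward induction, all keys are presented, and their first presentations occur at times $t_0<\dots<t_{K-2}$.

The visits to leaf $k$ before time $t_k$ lie in $[t_{k-1},t_k)$, where $t_{-1}=1$. These intervals are disjoint. By (9), at most $(K-1)/2$ of them contain more than $q$ queries, so at least half of the events $E_k(q)$ occur. By Lemma 5 and Markov's inequality, this has probability at most $1/4$.

The probability of visiting leaf $K-1$ is therefore at most $1/4+K(Q+1)8^{-m}<0.3$, a contradiction. Some admissible instance thus requires more than $Q/8$ expected queries.

It remains to choose $m$. Put $\kappa=\sigma/\epsilon$. We have $mV\ge nW/(4\Lambda)$, $K\ge\Delta/(2\delta R)$ and $N=\Omega(\min\{M,1+m\kappa^2\})$. Hence

$$Q=\Omega\left(\frac{nW\Delta}{\Lambda^3\epsilon}\,f(m)\right),\qquad f(m)=\frac{\min\{M,1+m\kappa^2\}}{\sqrt m}.$$

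Always $f(m_0)\ge m_0^{-1/2}$. In addition:

- If $M\le m_0\kappa^2$, then $f(m_0)=M/\sqrt{m_0}$.
- If $m_0\kappa^2<M<m_1\kappa^2$, then $f(\lfloor M/\kappa^2\rfloor)\ge\kappa\sqrt{M/2}$.
- If $M\ge m_1\kappa^2$, then $f(m_1)\ge\kappa^2\sqrt{m_1}$.

Since $m_0=\Theta(\Lambda)$ and $m_1=\Theta(n/\Lambda)$, some admissible $m$ has

$$f(m)=\Omega\Big(\Lambda^{-1/2}\big(1+\min\{M,\ \kappa\sqrt M,\ \kappa^2\sqrt n\}\big)\Big).$$

For this $m$, $Q=\Omega(\mathcal Q/\Lambda^{7/2})$. $\square$
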